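# A Short Hardness Proof for Metacluster-based Projective Clustering Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract** The CB-PCE ENHANCED problem asks for the projective clustering that best summarizes a given ensemble under the Tanimoto distance. Gullo, Domeniconi and Tagarelli stated that it is NP-hard. Their argument relies on the hardness of the Jaccard median, and leaves a gap between binary and real-valued solutions.

In this paper, we prove their theorem by a direct reduction from MAX-CUT. The proof uses the formula for the variance of a point set, two immediate bounds on an inner product, and the convexity of $1/t$. It allows arbitrary real-valued consensus clusters, and needs only one object and two clusters per clustering.

**Keywords** Clustering ensembles · Projective clustering · Tanimoto distance · NP-hardness

## 1 Introduction

*Projective clustering* attaches a weighting of the features to each cluster, while *clustering ensemble* methods merge several clusterings into a consensus (Strehl and Ghosh 2002). Gullo et al. (2009) combined the two tasks under the name *projective clustering ensembles* (PCE). They later gave a metacluster-based formulation, CB-PCE ENHANCED, whose NP-hardness is the main theorem of Gullo et al. (2015, Theorem 1).

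Their argument, the only one we know of, rescales instances of JACCARD MEDIAN. All the combinatorial work is therefore in the hardness proof of Chierichetti et al. (2010). Moreover, a Jaccard median is binary, whereas a consensus cluster is real-valued, and the rescaling does not preserve negative instances.

Direct reductions are known for related problems with other distances. Incidence vectors of graphs have been used for Euclidean 2-means (Aloise et al. 2009; Aman et al. 2024) and for hypercube 2-segmentation (Feige 2014); the last two works start from versions of MAX-CUT. Closest to our setting, Ding and Liu (2018) showed, using a construction of Dasgupta (2008), that it is NP-hard to average two-point sets under the squared Euclidean matching cost. We borrow the incidence-vector encoding and the variance calculation from this line of work.

**Contributions** We give a short, self-contained proof that CB-PCE ENHANCED is NP-hard. Each vertex of a graph becomes a clustering with two clusters, so that choosing one cluster from every clustering means choosing a cut. Giving all clusters many common features then makes the optimal Tanimoto cost nearly proportional to a variance, which measures the size of the cut. No Tanimoto median has to be computed or characterized.

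As an independent complement, we give a short hardness proof for the one-cluster problem with an unweighted consensus, which is the problem that the earlier argument actually addresses.

**Organization of the paper** Section 2 recalls the problem and the earlier argument. Section 3 presents the reduction, Sect. 4 treats the one-cluster variant, and Sect. 5 concludes. Proofs are collected in the Appendix.

## 2 Metacluster-based PCE

### 2.1 Problem formulation

Let $\mathcal D$ be a set of objects and $\mathcal F$ a set of features. A *projective cluster* is a pair $C=\langle\Gamma_C,\Delta_C\rangle$ of row vectors, where

- $\Gamma_C\in[0,1]^{\mathcal D}$ gives the memberships of the objects;
- $\Delta_C\in[0,1]^{\mathcal F}$ gives the weights of the features, which sum to 1.

We call $\Delta_C$ *unweighted* if it is constant on its support. The *projective matrix* of $C$ is $\Gamma_C^{T}\Delta_C$. A *projective clustering* is a set of projective clusters in which the memberships of each object sum to 1. An *ensemble* $\mathcal E$ is a set of projective clusterings, called its *members*.

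Two clusters are compared by reading their projective matrices as vectors and taking the *Tanimoto distance*

$$
T(a,y)=1-\frac{a\cdot y}{\|a\|^2+\|y\|^2-a\cdot y}=\frac{\|a-y\|^2}{\|a-y\|^2+a\cdot y}. \tag{1}
$$

Multiplying both arguments by the same positive number leaves $T$ unchanged.

**Problem 1** (CB-PCE ENHANCED; Gullo et al. 2015) Given an ensemble $\mathcal E$ and an integer $K>0$, choose a projective clustering with $K$ clusters (the *consensus*) and a set of *links* between input clusters and consensus clusters, such that

- (a) every input cluster is linked to at least one consensus cluster;
- (b) every consensus cluster is linked to at least one cluster of every member of $\mathcal E$.

The goal is to minimize the *cost*, which is the sum of $T$ over all links.

In the decision version, the data are rational and we ask whether some feasible solution has cost at most a given threshold.

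### 2.2 Early hardness argument

Gullo et al. (2015, Lemma 1) consider instances with one object, $K=1$, one cluster per member, and unweighted input vectors of a common support size. They normalize the binary vectors of a JACCARD MEDIAN instance to have sum 1, and show that this preserves distances between binary vectors.

**Weaknesses of the early argument** Normalization does not make the support sizes equal. More seriously, the consensus need not be a normalized binary vector, and other vectors can cost strictly less.

*Example 1* Take the inputs $(1,0)$ and $(0,1)$. Every binary vector has total distance at least 1 from them. The feasible consensus $(3/4,1/4)$ has total distance $1/7+9/11=74/77$. With threshold $74/77$, a negative instance is thus mapped to a positive one.

## 3 Hardness of CB-PCE enhanced

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices. For $s\in\{+,-\}^V$, let $\mathrm{cut}(s)$ count the edges whose ends have different signs, and let $c^*=\max_s\mathrm{cut}(s)$. MAX-CUT asks whether $c^*\ge k$ for a given integer $k$. It is NP-complete (Garey et al. 1976). We may assume that $G$ has no isolated vertex.

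**Building the ensemble** Replace each edge by two opposite arcs, and add $n-\deg v\ge1$ loops at each vertex $v$. Now exactly $n$ arcs leave each vertex and $n$ arcs enter it.

The features are these arcs together with $N=n^5$ *padding* features. Let $b_v^+$ be the indicator vector of the padding and the arcs leaving $v$. Let $b_v^-$ be that of the padding and the arcs entering $v$. Each has $r=N+n$ ones. Take one object, set $K=2$, and let $\mathcal E_G$ have the member

$$
\Big\{\big\langle \tfrac12,\ b_v^+/r\big\rangle,\ \big\langle \tfrac12,\ b_v^-/r\big\rangle\Big\}
$$

for each $v\in V$. Finally, put

$$
W=n(n-1)-\frac{2c^*}{n}.
$$

Since $c^*\le\binom n2$, we have $0<W\le n^2-n$.

**Lemma 1** *For $\mathcal E_G$ and $K=2$, some feasible solution costs at most $2W/N$, and every feasible solution costs at least $2W/(N+n^2)$.*

The two bounds are close enough to determine $c^*$, which gives the theorem.

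**Theorem 1** *CB-PCE ENHANCED is NP-hard. This holds even with one object, $K=2$, two clusters per member, and unweighted input vectors of a common support size.*

## 4 The one-cluster problem with unweighted consensus

This section is not needed for Theorem 1. The obstacle in Example 1 disappears if the consensus is also required to be unweighted. We show that the one-cluster problem is then hard, without assuming the hardness of JACCARD MEDIAN. Following Chierichetti et al. (2010), we view two-element sets as edges. The calculation is in the spirit of Motzkin and Straus (1965).

Given a simple graph $G=(V,E)$ with $n\ge1$ vertices, add a vertex $z$ adjacent to all of $V$. Attach new leaves until each vertex of $V$ has degree $n$ and $z$ has degree $2n+1$. Call the resulting graph $H$. Let $m$ be its number of edges and $\omega$ its clique number, which exceeds that of $G$ by one.

Take one object, set $K=1$, and use the vertices of $H$ as features. For each edge $e$ of $H$, the ensemble $\mathcal E'_G$ has the member $\{\langle1,\mathbf 1_e/2\rangle\}$, where $\mathbf 1_e$ is the indicator vector of the two ends of $e$.

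**Lemma 2** *For $\mathcal E'_G$ and $K=1$, the least cost of an unweighted consensus is $m-n-\omega/(\omega+1)$.*

**Theorem 2** *If the consensus must be unweighted, CB-PCE ENHANCED is NP-hard with one object, $K=1$, one cluster per member, and unweighted input vectors of support size two.*

## 5 Conclusion

The NP-hardness of CB-PCE ENHANCED, exactly as stated by Gullo et al. (2015), follows from MAX-CUT by one construction and one two-sided estimate. We have also proved their auxiliary one-cluster lemma when the consensus is unweighted. We have not proved that lemma for a real-valued consensus. Example 1 shows that the published argument does not establish that case either, and the main theorem no longer depends on it.

## Appendix: Proofs

### A.1 Proofs of Sect. 3

**Lemma 1** *For $\mathcal E_G$ and $K=2$, some feasible solution costs at most $2W/N$, and every feasible solution costs at least $2W/(N+n^2)$.*

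*Proof* Multiply all projective matrices by $2r$. The input clusters become the vectors $b_v^\pm$. A consensus becomes a pair of nonnegative vectors whose coordinate sums $\mu_1,\mu_2$ satisfy $\mu_1+\mu_2=2r$.

For $s\in\{+,-\}^V$, let $y_s$ be the mean of the $n$ vectors $b_v^{s_v}$. For $u\ne v$, the vectors $b_u^{s_u}$ and $b_v^{s_v}$ share one arc if $uv$ is an edge cut by $s$, and no arc otherwise. Their squared distance is accordingly $2n-2$ or $2n$. The variance formula gives, for every vector $y$,

$$
\sum_v\|b_v^{s_v}-y\|^2\ \ge\ \sum_v\|b_v^{s_v}-y_s\|^2
=\frac1n\sum_{\{u,v\}}\|b_u^{s_u}-b_v^{s_v}\|^2
=n(n-1)-\frac{2\,\mathrm{cut}(s)}n. \tag{2}
$$

*Upper bound.* Let $s$ be a maximum cut. The vectors $y_s$ and $y_{-s}$ each have coordinate sum $r$, and they differ on the arcs of any cut edge. They therefore represent a consensus with two clusters, each of membership $1/2$. Link $y_s$ to every $b_v^{s_v}$ and $y_{-s}$ to every $b_v^{-s_v}$. This satisfies (a) and (b).

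The padding makes every denominator in (1) at least $N$. By (2), applied to $s$ and $-s$, the numerators sum to $2W$. The cost is thus at most $2W/N$.

*Lower bound.* Let $y$ be a consensus vector of any feasible solution, and let $\mu$ be its coordinate sum. By (b), there is a sign vector $s$ such that $y$ is linked to every $b_v^{s_v}$. Put $d_v=\|b_v^{s_v}-y\|^2$ and $d=\sum_v d_v$. Then $d\ge W$ by (2). Also $b_v^{s_v}\cdot y\le\mu$, since $b_v^{s_v}$ is binary and $y\ge0$. The links of $y$ therefore cost at least

$$
\sum_v\frac{d_v}{d_v+b_v^{s_v}\cdot y}\ \ge\ \frac{d}{d+\mu}\ \ge\ \frac{W}{W+\mu}.
$$

Add this over the two consensus vectors. By the convexity of $1/t$, the total cost is at least

$$
\frac W{W+\mu_1}+\frac W{W+\mu_2}\ \ge\ \frac{2W}{W+r}\ \ge\ \frac{2W}{N+n^2}. \qquad\square
$$

**Theorem 1** *CB-PCE ENHANCED is NP-hard. This holds even with one object, $K=2$, two clusters per member, and unweighted input vectors of a common support size.*

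*Proof* Given a MAX-CUT instance $(G,k)$, build $\mathcal E_G$, which has the stated form, and set

$$
\theta=\frac2N\Big(n(n-1)-\frac{2k}n\Big).
$$

This takes polynomial time. If $c^*\ge k$, Lemma 1 gives a solution of cost at most $2W/N\le\theta$. If $c^*\le k-1$, then, since $Wn^2/N<1/n$, every solution costs at least

$$
\frac{2W}{N+n^2}\ \ge\ \frac2N\Big(W-\frac{Wn^2}N\Big)\ >\ \frac2N\Big(W-\frac1n\Big)\ \ge\ \theta+\frac2{n^6}. \qquad\square
$$

The gap shows that it is NP-hard even to find a solution within $n^{-6}$ of the optimal cost. The result therefore does not depend on representing real-valued optima exactly.

### A.2 Proofs of Sect. 4

We use the theorem of Turán (1941): a graph on $t$ vertices with no clique larger than $\omega$ has at most $(1-1/\omega)t^2/2$ edges.

**Lemma 2** *For $\mathcal E'_G$ and $K=1$, the least cost of an unweighted consensus is $m-n-\omega/(\omega+1)$.*

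*Proof* All links are forced. Let the consensus be uniform on a set $X$ of $t\ge1$ vertices, and let $e(X)$ count the edges of $H$ inside $X$. By (1), an edge with $i$ ends in $X$ has similarity $1-T=i/(t+2-i)$. This equals $i/(t+1)$, plus an extra $2/(t(t+1))$ when $i=2$. The degrees in $X$ sum to at most $n(t+1)+1$, so the total similarity is

$$
\frac{\sum_{v\in X}\deg_H v}{t+1}+\frac{2e(X)}{t(t+1)}\ \le\ n+\frac{t+2e(X)}{t(t+1)}.
$$

If $t\le\omega$, the last fraction is at most $t/(t+1)\le\omega/(\omega+1)$. If $t\ge\omega$, Turán's theorem bounds it by

$$
1-\frac{t}{\omega(t+1)}\le\frac{\omega}{\omega+1}.
$$

Equality holds throughout when $X$ consists of $z$ and a maximum clique of $G$. The cost is $m$ minus the total similarity. $\square$

**Theorem 2** *If the consensus must be unweighted, CB-PCE ENHANCED is NP-hard with one object, $K=1$, one cluster per member, and unweighted input vectors of support size two.*

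*Proof* Deciding whether $G$ has a clique of a given size $k$ is NP-complete (Karp 1972). The ensemble $\mathcal E'_G$ has the stated form and is built in polynomial time. By Lemma 2, such a clique exists if and only if the least cost is at most $m-n-(k+1)/(k+2)$. $\square$

## References

Aloise, D., Deshpande, A., Hansen, P., & Popat, P. (2009). NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75(2), 245–248.

Aman, E., Karthik C. S., & Punna, S. (2024). On connections between k-coloring and Euclidean k-means. In *Proc. European symposium on algorithms (ESA)*. arXiv:2405.13877.

Chierichetti, F., Kumar, R., Pandey, S., & Vassilvitskii, S. (2010). Finding the Jaccard median. In *Proc. ACM-SIAM symposium on discrete algorithms (SODA)* (pp. 293–311).

Dasgupta, S. (2008). *The hardness of k-means clustering*. Technical Report CS2008-0916, University of California, San Diego.

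Ding, H., & Liu, M. (2018). On geometric prototype and applications. In *Proc. European symposium on algorithms (ESA)*. arXiv:1804.09655.

Feige, U. (2014). NP-hardness of hypercube 2-segmentation. arXiv:1411.0821.

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), 237–267.

Gullo, F., Domeniconi, C., & Tagarelli, A. (2009). Projective clustering ensembles. In *Proc. IEEE int. conf. on data mining (ICDM)* (pp. 794–799).

Gullo, F., Domeniconi, C., & Tagarelli, A. (2015). Metacluster-based projective clustering ensembles. *Machine Learning*, 98, 181–216. Published online in 2013.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations* (pp. 85–103). New York: Plenum.

Motzkin, T. S., & Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 533–540.

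Strehl, A., & Ghosh, J. (2002). Cluster ensembles—a knowledge reuse framework for combining multiple partitions. *Journal of Machine Learning Research*, 3, 583–617.

Turán, P. (1941). On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok*, 48, 436–452.
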